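\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\thW}{\theta^{\mathrm{W}}}
\newcommand{\thref}{\theta_{\mathrm{ref}}}

\title{A Short Proof of the Estimation Error Bound for\\ Wasserstein Direct Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein direct preference optimization (WDPO) trains a policy against the worst preference distribution in a transport ball around the data. The main theorem of Xu et al.\ (2025) bounds its parameter error by an explicit multiple of $n^{-1/4}$ for log-linear policies. We give a short elementary proof with the same assumptions and the same constant. We dominate the squared error by one scalar statistic and apply McDiarmid's inequality once. The proof needs no Wasserstein strong duality, no strong convexity lemma for the robust loss, and no uniform convergence of that loss. It also avoids two steps of the original argument in which a pointwise concentration bound is used as a uniform one.
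\end{abstract}

\section{Introduction}\label{sec:intro}

Direct preference optimization (DPO) aligns a language model by fitting it to a fixed set of pairwise comparisons \citep{rafailov}. The people who later use the model may judge responses differently from those who labeled the data. To guard against this, \citet{xu} introduced WDPO, which minimizes the largest expected DPO loss over a Wasserstein ball. Their main result says that the empirical WDPO parameter approaches the population parameter at rate $n^{-1/4}$, with no explicit dependence on the dimension, the radius or the metric.

Their proof rewrites the robust loss by Wasserstein strong duality, applies Hoeffding's inequality to the resulting Moreau--Yosida envelopes, and converts loss error to parameter error through strong convexity of the robust loss. Two of its steps need more than is proved there. $(i)$ \emph{The multiplier:} their Appendix B.2 applies Hoeffding's inequality for each fixed dual multiplier, and then uses the same bound for the supremum over multipliers. A common range does not justify this, because the exceptional event depends on the multiplier. $(ii)$ \emph{The parameter:} their Appendix B.4 applies a lemma stated for a fixed parameter to the empirical minimizer, which depends on the sample. The usual remedy is a covering argument. That lengthens the proof and adds a dimension factor, so it does not recover the stated bound. This raises the following question:
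\begin{quote}
\textit{Can the WDPO bound be proved as stated, without showing that the empirical robust loss is uniformly close to the population robust loss?}
\end{quote}
We show that it can. Our contributions are as follows.
\begin{enumerate}
\item We prove Theorem 1 of \citet{xu}, including its constant, from three short lemmas. The outside tools are the finite-dimensional minimax theorem, duality for the fractional knapsack problem, the variance of a sample mean, and McDiarmid's inequality.
\item We replace uniform convergence by a one-sided comparison. The empirical robust loss needs an upper bound at only one deterministic parameter. At all other parameters a lower bound suffices, and a single fixed adversary supplies it.
\end{enumerate}

\section{Related Work}

\textbf{Robust DPO:} The formulation and the theorem are due to \citet{xu}, and theirs is the only earlier argument for this statement that we know. We use the same lower bound on logistic curvature, which is standard in preference learning \citep{zhu}. \citet{jian} obtain an $n^{-1/4}$ rate for a related hierarchical objective. They fix the Wasserstein multiplier in advance, and their bound on the squared error contains a factor $\sqrt{d/n}$, where $d$ is the dimension.

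\textbf{Distributionally Robust Learning:} The closest general results are those of \citet{lee}, who bound the excess robust risk using strong duality \citep{gao} and an entropy integral. Their bounds depend on covering numbers and on the diameter of the sample space. We borrow their idea of bounding a multiplier by comparison with one well-behaved hypothesis, which for us is the reference policy. The description of a ball around an empirical measure by $n$ conditional distributions appears in \citet{esfahani}.

\textbf{Sample Average Approximation:} Dimension-free error bounds are known when every sample loss is strongly convex \citep{milz}, and for strongly convex--strongly concave saddle problems \citep{zhang}. WDPO need not have either property. Several of our steps are classical. The averaging step is the bias argument of \citet{mak}, and Lemma~\ref{lem:adversary} is a form of the optimality condition of \citet{danskin}. Lemma~\ref{lem:ball} is the usual second-moment bound for linear classes \citep{bartlett}. Placing a quadratic term inside a supremum is familiar from offset complexities \citep{liang}.

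\section{Preliminaries}

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean or Hilbert norm, $\sigma(u)=1/(1+e^{-u})$, and $\sfP f=\int f\,d\sfP$. The point mass at $z$ is $\delta_z$.

\textbf{Direct Preference Optimization:} A comparison is a point $z=(s,a^1,a^2,y)$ of $\cZ=\mathcal S\times\mathcal A\times\mathcal A\times\{0,1\}$. Here $s$ is a prompt, $a^1,a^2$ are responses, and $y=1$ means that $a^1$ was preferred. Given $\beta>0$ and a reference policy $\pi_{\mathrm{ref}}$, the loss of a policy $\pi_\theta$ is
\[
l_\theta(z)=-\log\sigma\bigg((2y-1)\,\beta\Big[\log\frac{\pi_\theta(a^1\mid s)}{\pi_{\mathrm{ref}}(a^1\mid s)}-\log\frac{\pi_\theta(a^2\mid s)}{\pi_{\mathrm{ref}}(a^2\mid s)}\Big]\bigg).
\]

\textbf{Wasserstein Uncertainty Sets:} As usual, $\cZ$ is a Borel subset of a complete separable metric space, and features are Borel functions. Let $c=\mathrm{dist}^p$ be the transport cost. For $\rho>0$, the ball $\cP(\rho;\sfP)$ consists of the laws of $\tilde z$ over all random pairs $(z,\tilde z)$ with $z\sim\sfP$ and $\E\,c(z,\tilde z)\le\rho$. It is convex, since couplings can be mixed. Defining the distance with a $p$-th root would only rename $\rho$.

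\section{Distributionally Robust DPO}

\textbf{Sampling Procedure:} The dataset $\cD=(z_1,\dots,z_n)$ consists of independent draws from a distribution $\sfP^o$ on $\cZ$, and $\sfP^o_n=\frac1n\sum_i\delta_{z_i}$. In \citet{xu} the labels follow a Bradley--Terry model. We allow any $\sfP^o$.

\textbf{WDPO Losses:} The population and empirical objectives are
\[
\cL(\theta)=\sup_{\sfQ\in\cP(\rho;\sfP^o)}\sfQ\,l_\theta,
\qquad
\cL_\cD(\theta)=\sup_{\sfQ\in\cP(\rho;\sfP^o_n)}\sfQ\,l_\theta .
\]
A \emph{plan} for $\cD$ is a tuple $(\nu_1,\dots,\nu_n)$ of probability measures on $\cZ$ with $\sum_i\nu_i\,c(z_i,\cdot)\le n\rho$. The measure $\nu_i$ says where $z_i$ is sent. Conditioning a coupling on its first coordinate shows that $n\cL_\cD(\theta)$ is the supremum of $\sum_i\nu_i l_\theta$ over plans.

\section{Theoretical Analysis}

We work under the two assumptions of \citet{xu}.

\begin{assumption}[Log-linear policy class]\label{as:linear}
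The policies are $\pi_\theta(a\mid s)\propto\exp\langle\theta,\psi(s,a)\rangle$, where $\|\psi(s,a)\|\le1$ and $\theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$. The reference policy is $\pi_{\thref}$ for some $\thref\in\Theta$.
\end{assumption}

\begin{remark}
\citet{xu} use the condition on the reference policy in their Appendix B.1, where they bound the preference score by $4B$. Their constants $K$ and $\gamma$ come from that bound, so we state the condition explicitly.
\end{remark}

\begin{assumption}[Regularity condition]\label{as:coverage}
For some $\lambda>0$, every $\sfQ\in\cP(\rho;\sfP^o)$ satisfies
\[
\E_{z\sim\sfQ}\big[(\psi(s,a^1)-\psi(s,a^2))(\psi(s,a^1)-\psi(s,a^2))^\top\big]\succeq\lambda I .
\]
\end{assumption}

\subsection{Estimation Error for WDPO}

Let $\thW$ and $\thW_n$ be any minimizers over $\Theta$ of $\cL$ and $\cL_\cD$, respectively.

\begin{theorem}[Estimation error of $\thW_n$; Theorem 1 of \citealp{xu}]\label{thm:main}
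Suppose Assumptions~\ref{as:linear} and~\ref{as:coverage} hold, and put $\gamma=\beta^2e^{4\beta B}/(1+e^{4\beta B})^2$ and $K=|\log\sigma(-4\beta B)|$. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\thW_n-\thW\|^2\le\sqrt{\frac{8K^2\log(2/\delta)}{\gamma^2\lambda^2n}} .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Define
\begin{equation}\label{eq:gap}
q(\theta)=\frac{\gamma\lambda}{2}\|\theta-\thW\|^2,
\qquad
\Phi(\cD)=\cL_\cD(\thW)-\min_{\theta\in\Theta}\big\{\cL_\cD(\theta)-q(\theta)\big\}.
\end{equation}
Taking $\theta=\thW_n$ gives $q(\thW_n)\le\Phi$, so it is enough to bound the gap $\Phi$.

The first term of $\Phi$ has mean at most $\cL(\thW)$, because an average of feasible couplings is feasible. For the second term, fix one nearly worst-case population distribution for which $\thW$ is nearly stationary (Lemma~\ref{lem:adversary}). Move the sample toward it as far as the budget permits. What remains is the error of three sample means: a gradient, a covariance and a transport cost. Their variances give $\E\Phi=O(n^{-1/2})$ (Lemma~\ref{lem:mean}).

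Changing one data point changes $\Phi$ by $O(1/n)$ (Lemma~\ref{lem:swap}), and McDiarmid's inequality finishes the argument. Appendix~\ref{app:proof} gives the complete proof.
\end{proof}

\begin{remark}
Three small computations serve only to reach the constant $8$. They are the bound on $\sfQ\|g\|^2$ in Lemma~\ref{lem:adversary}, the choice of center in item (c) of Lemma~\ref{lem:mean}, and the improvement in Lemma~\ref{lem:swap} over twice the range of the loss. With the trivial bounds in their place, the same proof gives the theorem with a larger absolute constant.
\end{remark}

\section{Conclusions}

The WDPO estimation bound holds exactly as stated by \citet{xu}, and it follows from one fixed adversary and one concentration inequality. The proof uses only that the transport cost is measurable, nonnegative and zero on the diagonal. In particular, the sample space need not be bounded.

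\appendix

\section{Useful Technical Results}

\subsection{Optimization}

\begin{lemma}[Minimax theorem; \citealp{sion}]\label{lem:minimax}
Let $U,V$ be nonempty convex subsets of Euclidean spaces, with $U$ compact. If $f$ is affine in each argument, then $\inf_U\sup_V f=\sup_V\inf_U f$.
\end{lemma}

The next statement is linear programming duality for the fractional knapsack problem of \citet{dantzig}.

\begin{lemma}[Fractional knapsack]\label{lem:knapsack}
Let $m_i,\tilde m_i\in\mathbb R$, $c_i\ge0$ and $\rho>0$. The maximum of $\frac1n\sum_i[(1-\alpha_i)m_i+\alpha_i\tilde m_i]$ over $\alpha\in[0,1]^n$ with $\sum_i\alpha_ic_i\le n\rho$ equals
\[
\min_{\eta\ge0}\Big\{\eta\rho+\frac1n\sum_i\max\{m_i,\ \tilde m_i-\eta c_i\}\Big\}.
\]
\end{lemma}

\subsection{Concentration Results}

\begin{lemma}[\citealp{mcdiarmid}]\label{lem:mcdiarmid}
Suppose a function $\Phi$ of $n$ independent variables changes by at most $R/n$ when any one variable is changed. Then $\Phi\le\E\Phi+R\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.
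\end{lemma}

\begin{lemma}[Variance of a sample mean]\label{lem:ball}
Let $\bar X$ be the mean of $n$ independent copies of a square-integrable random vector $X$ in a separable Hilbert space. If a set $W$ lies in a fixed ball of radius $r$, with any center, then
\[
\E\sup_{w\in W}\langle w,\E X-\bar X\rangle\le r\sqrt{\E\|X\|^2/n}.
\]
\end{lemma}
\begin{proof}
If $w_0$ is the center, the supremum is at most $\langle w_0,\E X-\bar X\rangle+r\|\E X-\bar X\|$. The first term has mean zero, and $\E\|\E X-\bar X\|^2\le\E\|X\|^2/n$.
\end{proof}

\section{Proof of WDPO Sample Complexity}\label{app:proof}

Put $t=4\beta B$, $\varphi(u)=\log(1+e^u)$ and $x(z)=\beta(1-2y)(\psi(s,a^1)-\psi(s,a^2))$. The normalizing constants of the policies cancel in the loss, so for all $\theta,\theta'\in\Theta$,
\[
l_\theta=\varphi(\langle\theta-\thref,x\rangle),\qquad \|x\|\le2\beta,\qquad |\langle\theta-\theta',x\rangle|\le t .
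\]
Thus all losses lie in the interval $[\varphi(-t),\varphi(t)]=[K-t,K]$ of positive numbers, and $l_{\thref}\equiv\log2$. Both $\cL$ and $\cL_\cD$ are $2\beta$-Lipschitz, so the minima over $\Theta$ that we use exist.

Write $\Delta=\theta-\thW$, $l_*=l_{\thW}$, $\cL_*=\cL(\thW)$ and $g=\nabla_\theta l_\theta|_{\theta=\thW}$. On $[-t,t]$, the second derivative $\varphi''(u)=1/(4\cosh^2(u/2))$ lies between $\kappa:=\varphi''(t)=\gamma/\beta^2$ and $1/4$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\frac\kappa2\langle\Delta,x\rangle^2\ \le\ l_\theta-l_*-\langle\Delta,g\rangle\ \le\ \frac{\beta^2}{2}\|\Delta\|^2 .
\end{equation}
By Assumption~\ref{as:coverage} and $\cosh^2(t/2)\ge(1+t^2/8)^2\ge t^2/2$, every $\sfQ\in\cP(\rho;\sfP^o)$ satisfies
\begin{equation}\label{eq:q}
q(\theta)\ \le\ \frac\kappa2\,\sfQ\langle\Delta,x\rangle^2\ \le\ \frac{\kappa t^2}{2}\ \le\ \frac14 .
\end{equation}

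\subsection{Proof of the Bound on the Expected Gap}

\begin{lemma}[One adversary for all parameters]\label{lem:adversary}
For every $\xi>0$ there is $\sfQ\in\cP(\rho;\sfP^o)$ such that
\begin{equation}\label{eq:adversary}
\sfQ\big[l_*+\langle\Delta,g\rangle\big]\ge\cL_*-\xi\quad\text{for all }\theta\in\Theta .
\end{equation}
This $\sfQ$ satisfies $\sfQ\|g\|^2\le\beta^2(1+2\xi)$.
\end{lemma}
\begin{proof}
Let $T(\theta)$ be the supremum of $\sfQ[l_*+\langle\Delta,g\rangle]$ over $\sfQ\in\cP(\rho;\sfP^o)$. Then $T$ is convex and $T(\thW)=\cL_*$. By \eqref{eq:taylor} and $\cL\ge\cL_*$, we have $T(\theta)\ge\cL_*-\beta^2\|\Delta\|^2/2$. So for $0<\alpha\le1$,
\[
T(\theta)-\cL_*\ \ge\ \frac{T(\thW+\alpha\Delta)-\cL_*}{\alpha}\ \ge\ -\frac{\alpha\beta^2}{2}\|\Delta\|^2 .
\]
Letting $\alpha\to0$ gives $T\ge\cL_*$ on $\Theta$. Lemma~\ref{lem:minimax}, applied to $\Theta$ and the convex set of vectors $(\sfQ l_*,\sfQ g)\in\mathbb R^{1+d}$, now gives \eqref{eq:adversary}.

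For the last claim, let $u=\langle\thW-\thref,x\rangle$ and $v=\sigma(u)$, so that $g=vx$. Since $\sfQ l_*\le\cL_*$, taking $\theta=\thref$ in \eqref{eq:adversary} gives $\sfQ[uv]\le\xi$. The inequality $\log r\le r-1$ gives
\[
-u=\log(2-2v)+\log\frac1{2v}\le\frac1{2v}-2v .
\]
Hence $\|g\|^2\le4\beta^2v^2\le\beta^2(1+2uv)$, and we integrate against $\sfQ$.
\end{proof}

\begin{lemma}[Expected gap]\label{lem:mean}
The gap in \eqref{eq:gap} satisfies $\E\Phi\le A/\sqrt n$, where $A=(1+\sqrt t)^2/4$.
\end{lemma}
\begin{proof}
\emph{Step 1: the upper bound at $\thW$.} For each $\cD$, choose a coupling with first marginal $\sfP^o_n$ and cost at most $\rho$ whose second marginal attains $\cL_\cD(\thW)$ to within $\xi>0$.\footnote{No measurability question arises when $\cZ$ is countable. In general, consider a bounded Borel function on a Borel subset, with nonempty sections, of a product of standard Borel spaces. Its supremum over sections is universally measurable and has universally measurable $\xi$-optimal selectors \citep[Propositions 7.47 and 7.50]{bertsekas}. We apply this to pairs consisting of a dataset and a feasible coupling. By continuity in $\theta$, it also makes $\Phi$ universally measurable.} The average of these couplings over $\cD$ has first marginal $\sfP^o$ and cost at most $\rho$. As $\xi$ is arbitrary,
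\begin{equation}\label{eq:upper}
\E\,\cL_\cD(\thW)\le\cL_* .
\end{equation}

\emph{Step 2: the lower bound.} Take $\sfQ$ from Lemma~\ref{lem:adversary}, and a pair $(z,\tilde z)$ with marginals $\sfP^o,\sfQ$ whose cost $c=c(z,\tilde z)$ has mean at most $\rho$. Realize $\cD$ as the first coordinates of $n$ independent copies $(z_i,\tilde z_i)$, and write $\E_n$ for the average over these copies.

Let $\theta$ minimize $\cL_\cD-q$. Comparison with $\thref$ and \eqref{eq:q} give $\cL_\cD(\theta)\le\log2+\frac14<1$. Apply Lemma~\ref{lem:knapsack} to the plans $\nu_i=(1-\alpha_i)\delta_{z_i}+\alpha_i\delta_{\tilde z_i}$. It gives an $\eta\ge0$ with
\[
\cL_\cD(\theta)\ \ge\ \eta\rho+\E_n\max\{l_\theta(z),\,l_\theta(\tilde z)-\eta c\}\ \ge\ \eta\rho+\E_n\big[l_\theta(\tilde z)-\min\{\eta c,t\}\big],
\]
where the second inequality uses $l_\theta(z)\ge l_\theta(\tilde z)-t$. Losses are positive, so the first inequality forces $\eta\le1/\rho$. By \eqref{eq:taylor}, we conclude that $\min_\Theta(\cL_\cD-q)\ge\E_nF_{\theta,\eta}$, where
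\[
F_{\theta,\eta}=\big(l_*+\langle\Delta,g\rangle\big)+\Big(\frac\kappa2\langle\Delta,x\rangle^2-q(\theta)\Big)+\big(\eta\rho-\min\{\eta c,t\}\big)
\]
and $l_*,g,x$ are evaluated at $\tilde z$.

For each deterministic $(\theta,\eta)$, the first bracket has mean at least $\cL_*-\xi$ by \eqref{eq:adversary}. The other two have nonnegative means, by \eqref{eq:q} and $\E c\le\rho$. Our pair $(\theta,\eta)$ depends on the sample, so we pass to the supremum. With \eqref{eq:upper} this gives
\begin{equation}\label{eq:sup}
\E\Phi\ \le\ \xi+\E\sup_{\theta\in\Theta,\ 0\le\eta\le1/\rho}(\E-\E_n)F_{\theta,\eta}.
\end{equation}

\emph{Step 3: three sample means.} In \eqref{eq:sup} the constants $q(\theta)$ and $\eta\rho$ cancel. The term $(\E-\E_n)l_*$ has mean zero and does not involve $(\theta,\eta)$. Each remaining term of $F_{\theta,\eta}$ is an inner product $\langle w,X\rangle$ to which Lemma~\ref{lem:ball} applies.
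\begin{enumerate}
\item[(a)] \emph{Gradient.} Take $w=\Delta$ and $X=g$. The vectors $\Delta$ form a ball of radius $B$. This term contributes at most $\beta B\sqrt{(1+2\xi)/n}=\frac t4\sqrt{(1+2\xi)/n}$.

\item[(b)] \emph{Covariance.} Take $w=\frac\kappa2\Delta\Delta^\top$ and $X=xx^\top$, with the Frobenius inner product. Then $\|w\|\le2\kappa B^2$ and $\|X\|\le4\beta^2$. This term contributes at most $\kappa t^2/(2\sqrt n)\le1/(4\sqrt n)$.

\item[(c)] \emph{Cost.} In $L^2(0,\infty)$ take $X=\mathbf 1_{[0,c]}$ and $w_\eta=-\eta\mathbf 1_{[0,t/\eta]}$, with $w_0=0$. Then $\langle w_\eta,X\rangle=-\min\{\eta c,t\}$ and $\E\|X\|^2=\E c\le\rho$. For $\eta\le1/\rho$ we have $\|w_\eta\|^2=\eta t=\langle w_\eta,w_{1/\rho}\rangle$, and hence $\|w_\eta-\frac12w_{1/\rho}\|^2=t/(4\rho)$. This term contributes at most $\sqrt t/(2\sqrt n)$.
\end{enumerate}
Adding the three bounds and letting $\xi\to0$ gives $\sqrt n\,\E\Phi\le\frac t4+\frac14+\frac{\sqrt t}2=A$.
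\end{proof}

\subsection{Proof of the Bounded Differences of the Gap}

\begin{lemma}[Bounded differences]\label{lem:swap}
Changing one point of $\cD$ changes $\Phi$ by at most $R/n$, where $R=(1+1/\sqrt2)\,t$.
\end{lemma}
\begin{proof}
Let $\cD'$ be $\cD$ with $z_1$ replaced by $z_1'$. By \eqref{eq:gap}, it suffices to prove $\cL_\cD(\theta)+\cL_{\cD'}(\theta')\le\cL_{\cD'}(\theta)+\cL_\cD(\theta')+R/n$ for all $\theta,\theta'\in\Theta$. Equivalently, for all plans $\nu$ for $\cD$ and $\nu'$ for $\cD'$, we need
\begin{equation}\label{eq:swap}
\sum_i\nu_il_\theta+\sum_i\nu_i'l_{\theta'}-n\cL_{\cD'}(\theta)-n\cL_\cD(\theta')\le R .
\end{equation}
This is symmetric in the primed and unprimed objects, so we may assume $\nu_1c(z_1,\cdot)\le\nu_1'c(z_1',\cdot)$. Then $(\nu_1,\nu_2',\dots,\nu_n')$ is a plan for $\cD$, and $(\delta_{z_1'},\nu_2,\dots,\nu_n)$ is a plan for $\cD'$. The left side of \eqref{eq:swap} is therefore at most
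\[
\nu_1(l_\theta-l_{\theta'})+\big(\nu_1'l_{\theta'}-l_\theta(z_1')\big).
\]
For the first term, $u/2\le\varphi(u)-\log2\le\max\{u,0\}$ gives
\[
l_\theta-l_{\theta'}\le\max\{\langle\theta,x\rangle,\langle\thref,x\rangle\}-\tfrac12\langle\theta'+\thref,x\rangle\le\tfrac t2+\beta\|\theta'+\thref\| .
\]
For the second, $\varphi$ lies below its chord on $[-t,t]$, which has slope $\frac12$. So
\[
l_{\theta'}-l_\theta(z_1')\le l_{\theta'}-\varphi(-t)\le\tfrac12\big(t+\langle\theta'-\thref,x\rangle\big)\le\tfrac t2+\beta\|\theta'-\thref\| .
\]
By the parallelogram law the two norms sum to at most $2\sqrt2B$. The total is at most $t+2\sqrt2\beta B=R$.
\end{proof}

\subsection{Proof of Policy Parameter Convergence of WDPO}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\cL_\cD(\thW_n)\le\cL_\cD(\thW)$, taking $\theta=\thW_n$ in \eqref{eq:gap} gives $q(\thW_n)\le\Phi$. By Lemmas~\ref{lem:mcdiarmid}, \ref{lem:mean} and~\ref{lem:swap} and the Cauchy--Schwarz inequality, with probability at least $1-\delta$,
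\[
\sqrt n\,q(\thW_n)\ \le\ A+\frac R2\sqrt{2\log(1/\delta)}\ \le\ \sqrt{\frac{A^2}{2\log2}+\frac{R^2}{4}}\ \sqrt{2\log(2/\delta)} .
\]
It remains to check that the first factor on the right is at most $K$. Let $b=0.302$, so that $1/(16\log2)<0.091<b^2$ and $(1+1/\sqrt2)^2/4<0.729<8b^2$. Since $16A^2\le(1+\sqrt t)^4+(1-\sqrt t)^4=2(1+6t+t^2)$,
\[
\frac{A^2}{2\log2}+\frac{R^2}{4}\le b^2(1+6t+t^2)+8b^2t^2=b^2(1+3t)^2 .
\]
Concavity of the logarithm, with weights $0.09$ and $0.91$, gives
\[
K=\log(1+e^t)\ge0.09\log\frac1{0.09}+0.91\log\frac{e^t}{0.91}\ge0.3025+0.91\,t\ge b(1+3t).
\]
Hence $\frac{\gamma\lambda}2\|\thW_n-\thW\|^2\le K\sqrt{2\log(2/\delta)/n}$, which is the claimed bound.
\end{proof}

\section{Limitations}

We do not improve the exponent $1/4$, and we do not treat the separate theorem of \citet{xu} on Kullback--Leibler uncertainty sets. The two intermediate concentration claims discussed in Section~\ref{sec:intro} are bypassed, and we neither prove nor refute them. The exact constant relies on the logistic loss and the Euclidean parameter ball of Assumption~\ref{as:linear}.

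\end{document}
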